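# Order of Contact in the Phase Retrieval Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coherent diffraction imaging an image must be recovered from the modulus of its Fourier transform and a mask containing its support. Barnett, Epstein, Greengard and Magland showed that this problem is locally Lipschitz stable exactly when the torus of images with the given modulus meets the support constraint transversally. Otherwise, they showed, the Hölder exponent is at most $1/2$. We determine the exponent. For a rectangular mask, in any dimension, we give a formula valid for every image whose Fourier data do not vanish. For a generic image whose support is padded by $p$ pixels, the exponent is $1/(2p)$. For a generic image and any convex mask in the plane, the exponent governing the distance to the solution set is $1/D$, where $D+1$ is the largest number of equally spaced translates of a solution that fit in the mask. We also find the exponent under a non-negativity constraint, and the worst-case local rate of alternating projection.

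## 1. Introduction

A far-field diffraction experiment records the modulus of the Fourier transform of a sample, but not its phase. If the sample is known to lie in a small enough region, then in two or more dimensions the data generically determine it, up to sign, translation and inversion [8]. Uniqueness does not tell us how many digits of the image can be recovered from data of a given precision.

Barnett, Epstein, Greengard and Magland [3, 4] studied this question geometrically. The images with given data form a torus, and those allowed by the mask form a linear subspace. Their main theorem says that a local Lipschitz estimate holds if and only if these two sets meet transversally. They also showed that a loose mask usually destroys transversality, and that at least half of the digits are then lost.

Their theorem does not say how many digits remain. The Łojasiewicz inequality supplies some Hölder exponent, but general bounds for its reciprocal are exponential in the number of pixels [7]. As far as we know, the exponent at a non-transversal intersection has not been computed. We compute it here, and find that it is typically much smaller than $1/2$.

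**Remark 1.1.** Other work on stability concerns different regimes. Zhang and Zhang [14] recently proved Lipschitz estimates for sparse periodic signals on random supports, where the intersection is transversal. In the continuum, Steinerberger [12] gives estimates modulo translation, and Xia and Xu [13] give a sharp Hölder estimate for unions of intervals.

### 1.1. The Discrete Problem

We use the model of [3]. Let $N\ge2$ and $J=\{0,\dots,2N-1\}^d$. An *image* is a vector $f\in\mathbb R^J$, and $S_f$ is its support. Its data are
$$\mathcal M(f)=(|\hat f_\xi|)_{\xi\in J},\qquad \hat f_\xi=\sum_{j\in J}f_je^{\pi i j\cdot\xi/N}.$$
A *mask* is a set $S\subset\{0,\dots,N-1\}^d$, and $B_S$ is the space of images supported in $S$. A subset of $\mathbb Z^d$ is *convex* if it contains every lattice point of its convex hull.

Fix a nonzero $f\in B_S$ and put $a=\mathcal M(f)$. The *magnitude torus* is $\mathbb A_a=\mathcal M^{-1}(a)$. The data error of an image $g$ is
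$$\delta(g)=\|\mathcal M(g)-a\|=|J|^{1/2}\operatorname{dist}(g,\mathbb A_a).$$
Norms are Euclidean. The positive constants $c,C$ may depend on $f$, $S$ and $N$.

We identify images $f,g,h$ with the Laurent polynomials $F,G,H$, where $F(z)=\sum f_jz^j$, and we write $F^*(z)=F(z_1^{-1},\dots,z_d^{-1})$. The translate $f^{(v)}$ corresponds to $z^vF$. Divisibility refers to the ring $\mathbb R[z_1^{\pm1},\dots,z_d^{\pm1}]$, which has unique factorization and whose units are the nonzero multiples of monomials. The *Newton polytope* of a polynomial is the convex hull of its support. That of a product is the sum of those of the factors.

For $g\in B_S$, let $\epsilon(g)$ be the norm of the coefficient vector of $GG^*-FF^*$. The exponents of this polynomial are distinct modulo $2N$, so Parseval's identity gives $|J|\,\epsilon(g)^2=\sum_\xi(|\hat g_\xi|^2-a_\xi^2)^2$. Hence, on bounded subsets of $B_S$,
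$$\epsilon\le C\delta,\qquad\text{and}\qquad \delta\le C\epsilon\ \text{ if no }a_\xi\text{ vanishes.}\tag{1.1}$$
In particular, every $h\in\mathbb A_a\cap B_S$ satisfies $HH^*=FF^*$. By unique factorization this solution set is finite.

### 1.2. Well-Posedness and the Order of Contact

**Definition.** The *order of contact* $\ell(f,S)$ is the infimum of the numbers $\ell\ge1$ for which there is a $C$ with
$$\|g-f\|\le C\,\delta(g)^{1/\ell}\qquad\text{for all }g\in B_S\text{ near }f.\tag{1.2}$$

When no $a_\xi$ vanishes, the result of [3, §3.1] and [4, Ch. 3] is that (1.2) holds with $\ell=1$ at a transversal intersection, and that $\ell(f,S)\ge2$ at any other.

**Remark 1.2.** It matters that (1.2) is anchored at $f$. If $\tau\in B_S$ is tangent to $\mathbb A_a$ at $f$, then $f+t\tau$ and $f-t\tau$ have the same data. So no estimate can hold between two arbitrary images near a non-transversal intersection.

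Two kinds of integers determine $\ell(f,S)$. The first is algebraic. Set
$$\mu(f)=\max\{\operatorname{ord}_\phi F+\operatorname{ord}_\phi F^*:\ \phi\text{ an irreducible common factor of }F\text{ and }F^*\},$$
and $\mu(f)=1$ if $F$ and $F^*$ are coprime. For a generic image with any prescribed support, $FF^*$ is square-free (Lemma 3.2), and therefore $\mu(f)=1$.

The second kind measures the slack in the mask. The *margins* in the $i$th direction are
$$p_i^-=\min_{S_f}j_i-\min_Sj_i,\qquad p_i^+=\max_Sj_i-\max_{S_f}j_i.$$
Set $m_i=p_i^-+p_i^+$ if both margins are positive, and $m_i=1$ otherwise.

**Theorem 1.1.** *Let $f\in B_S$ be nonzero, and let $m=\max\{\mu(f),m_1,\dots,m_d\}$.*

*(a) For every mask $S$, the estimate (1.2) holds with $\ell=m$. Moreover $m\le 2N-2$.*

*(b) If $S$ is a rectangle and no $a_\xi$ vanishes, then $\ell(f,S)=m$.*

*(c) Let $S=S_f+\{-p,\dots,p\}^d$, with $p\ge1$ and $\mu(f)\le2p$. Then $\ell(f^{(v)},S)=2p$ for every $v\in\{-p,\dots,p\}^d$ that is not a corner of this cube.*

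The masks in (c) are the $p$-pixel neighborhoods used in [3], and they need not be convex. For a generic image, the exponent $1/2$ is thus correct for one pixel of padding and for no larger $p$.

In practice any point of $\mathbb A_a\cap B_S$ is an acceptable reconstruction. Our second theorem gives the exponent for the distance to this set, for every convex mask in the plane. Let $D$ be the largest integer $n\ge1$ for which $\mathbb A_a\cap B_S$ contains a progression
$$h,\ h^{(v)},\ h^{(2v)},\ \dots,\ h^{(nv)},\qquad v\in\mathbb Z^d\setminus\{0\}.$$
Put $D=1$ if there is no such progression.

**Theorem 1.2.** *Let $d=2$, let $S$ be convex, and suppose that $FF^*$ is square-free. Then*
$$\operatorname{dist}(g,\mathbb A_a\cap B_S)\le C\,\delta(g)^{1/D}\qquad\text{for all }g\in B_S\text{ with }\delta(g)\le1.$$
*The exponent $1/D$ cannot be increased.*

### 1.3. Contents of the Paper

In section 2 we construct curves in $B_S$ that stay very close to the torus. Section 3 contains the matching estimate and the proof of Theorem 1.1. Convex masks require a different argument, which is given in section 4. In section 5 we turn to non-negative images and to alternating projection.

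## 2. Curves That Osculate the Magnitude Torus

A *curve of order $n$* at $f$ is a family $g_t\in B_S$, polynomial in $t$, with $g_0=f$, $\dot g_0\neq0$ and $\delta(g_t)=O(|t|^n)$. Such a curve shows that $\ell(f,S)\ge n$. Our curves all come from one factorization. Its case $q=q'$ is the one used in Butterworth's maximally flat filters [6].

**Lemma 2.1.** *Let $q,q'\ge1$ and $n=q+q'$. There are real polynomials $U,V$, of degrees $q,q'$, such that*
$$U(s)V(s)=1+(-1)^qs^n,\qquad U(s)=1-\kappa s+\cdots,\qquad V(s)=1+\kappa s+\cdots,$$
*where $\kappa=\sin(\pi q/n)/\sin(\pi/n)>0$. If $q=q'$, then $V(s)=U(-s)$.*

*Proof.* The numbers $\omega_j=e^{\pi i(2j-q-1)/n}$, $1\le j\le n$, are the $n$th roots of $(-1)^{q+1}$. Put $U=\prod_{j\le q}(1-\omega_js)$ and $V=\prod_{j>q}(1-\omega_js)$. The first $q$ roots are permuted by conjugation, and their sum is $\kappa$. The sum of all the roots is zero. If $q=q'$, then $\omega_{j+q}=-\omega_j$. ∎

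### 2.1. Curves Made from Translates

**Proposition 2.2.** *Let $v\ne0$ and $q,q'\ge1$, and suppose that $f^{(jv)}\in B_S$ for $-q'\le j\le q$. Then*
$$G_t=F\cdot U(tz^v)\,V(tz^{-v})$$
*is a curve of order $n=q+q'$. In fact $\big||\hat g_{t,\xi}|-a_\xi\big|\le|t|^na_\xi$ for all $\xi$ and all real $t$.*

*Proof.* The image $g_t$ is a linear combination of the given translates, and $\dot G_0=-\kappa(z^v-z^{-v})F\ne0$. When all $|z_i|=1$ we have $|V(tz^{-v})|=|V(tz^v)|$, since $V$ is real. Therefore $|G_t|=|F|\,|1+(-1)^qt^nz^{nv}|$ at these points. ∎

The velocity of this curve is a multiple of the tangent vector $f^{(v)}-f^{(-v)}$ found in [3]. The straight line in that direction has order only two. The higher terms of $G_t$ use the rest of the margin to cancel the error.

### 2.2. Curves Made from Common Factors

**Proposition 2.3.** *Suppose that $\mu=\mu(f)\ge2$, that $S$ contains the lattice points of the convex hull of $S_f$, and that no $a_\xi$ vanishes. Then there is a curve of order $\mu$ at $f$, supported in that convex hull.*

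*Proof.* Let $\phi$ attain the maximum defining $\mu$, and put $q=\operatorname{ord}_\phi F$ and $q'=\operatorname{ord}_\phi F^*$. By (1.1), the required bound on $\delta$ follows from $G_tG_t^*=FF^*+O(t^\mu)$.

Suppose first that $\phi^*$ is not a unit multiple of $\phi$. Then $\phi^q(\phi^*)^{q'}$ divides $F$. Take $x$ in the support of $\phi$, let $\rho=z^x/\phi$, and set
$$G_t=F\cdot U(t\rho)\,V(t\rho^*).$$
Each term $F\rho^i(\rho^*)^j$ arises from $F$ by replacing some factors $\phi$ and $\phi^*$ with one of their own monomials. It is therefore a Laurent polynomial whose Newton polytope lies in that of $F$. We have $\dot G_0=-\kappa F(\rho-\rho^*)\neq0$, and
$$G_tG_t^*=FF^*\,\big(1+(-1)^qt^\mu\rho^\mu\big)\big(1+(-1)^qt^\mu(\rho^*)^\mu\big).$$

Now suppose that $\phi^*=\lambda z^y\phi$, so that $q=q'$. The support of $\phi$ has at least two points and is invariant under $x\mapsto-x-y$. Choose $x$ in it with $2x\ne-y$, and let
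$$\rho=\frac{z^x}{\phi}-\frac{z^{-x}}{\phi^*}=\frac{z^x-\lambda^{-1}z^{-x-y}}{\phi}.$$
Then $\rho\ne0$ and $\rho^*=-\rho$. Set $G_t=F\cdot U(t\rho)$. As before, this is a Laurent polynomial supported in the Newton polytope of $F$. Finally, $\dot G_0=-\kappa F\rho\ne0$ and
$$G_tG_t^*=FF^*\,U(t\rho)U(-t\rho)=FF^*\big(1+(-1)^qt^\mu\rho^\mu\big).\qquad∎$$

## 3. The Hölder Estimate

We now show that, for rectangular masks, these curves are extremal. The proof restricts the polynomials to coordinate lines. On such a line, a pair of positive margins appears as a common zero at $0$ and at $\infty$.

### 3.1. Polynomials in One Variable

Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$. We regard a nonzero $\Phi\in\mathcal P_n$ as having $n$ zeros on the Riemann sphere, of which $n-\deg\Phi$ lie at $\infty$. The next lemma combines two classical facts: a root of multiplicity $m$ is Hölder continuous of order $1/m$, and coprime factors depend analytically on their product.

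**Lemma 3.1.** *Let $\Phi,\Psi\in\mathcal P_n$ be nonzero and let $m\ge1$. Suppose that $\operatorname{ord}_\zeta\Phi+\operatorname{ord}_\zeta\Psi\le m$ at each common zero $\zeta$ on the sphere. Then, for $\tilde\Phi,\tilde\Psi\in\mathcal P_n$ near $\Phi,\Psi$,*
$$\operatorname{dist}(\tilde\Phi,\mathbb C\Phi)\le C\,\|\tilde\Phi\tilde\Psi-\Phi\Psi\|^{1/m}.$$

*Proof.* Choose $s_0$ with $\Phi(s_0)\Psi(s_0)\ne0$. The substitution $\Phi\mapsto s^n\Phi(s_0+1/s)$ is a linear automorphism of $\mathcal P_n$. It is compatible with products and moves the zeros by a Möbius map. We may therefore assume that $\Phi$ and $\Psi$ have degree $n$.

Put $\eta=\|\tilde\Phi\tilde\Psi-\Phi\Psi\|\le1$, and fix disjoint closed discs centered at the distinct zeros of $\Phi\Psi$. By Rouché's theorem, $\tilde\Phi$ and $\tilde\Psi$ have as many zeros in each disc as $\Phi$ and $\Psi$, respectively.

Let $\zeta$ be a zero of $\Phi$. For $1\le j\le n$, let $\sigma_j$ be the sum of the $j$th powers of the zeros of $\tilde\Phi$ in the disc about $\zeta$. If $\Psi(\zeta)\ne0$, these are all the zeros of $\tilde\Phi\tilde\Psi$ in the disc, and so
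$$\sigma_j=\frac1{2\pi i}\oint s^j\,\frac{(\tilde\Phi\tilde\Psi)'}{\tilde\Phi\tilde\Psi}\,ds=(\operatorname{ord}_\zeta\Phi)\,\zeta^j+O(\eta).$$
If $\Psi(\zeta)=0$, then each zero $s$ of $\tilde\Phi$ in the disc satisfies
$$c|s-\zeta|^m\le|\Phi(s)\Psi(s)|\le C\eta.$$
The same formula for $\sigma_j$ then holds with error $O(\eta^{1/m})$.

Summing over $\zeta$, the first $n$ power sums of the zeros of $\tilde\Phi$ and $\Phi$ differ by $O(\eta^{1/m})$. By Newton's identities, so do the corresponding monic polynomials. Since the leading coefficient of $\tilde\Phi$ is bounded, the lemma follows. ∎

### 3.2. Proof of Theorem 1.1

*Part (a).* Write $z=(s,w)$ with $s=z_1$. Let $l$ and $l+n$ be the smallest and largest first coordinates of points of $S$. For $w\in(\mathbb C\setminus\{0\})^{d-1}$, define elements of $\mathcal P_n$ by
$$\Phi(s)=s^{-l}F(s,w),\qquad\Psi(s)=s^{l+n}F^*(s,w).$$

Consider the distinct irreducible factors of $FF^*$. By Gauss's lemma, those containing more than one power of $s$ remain irreducible and pairwise coprime over the field $\mathbb R(w)$. Their discriminants and pairwise resultants in $s$ are therefore not identically zero. Call $w$ *admissible* if these do not vanish at $w$, and if the highest and lowest coefficients in $s$ of every factor are also nonzero there. Admissible points are dense.

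For admissible $w$, each finite nonzero root $\zeta$ of $\Phi\Psi$ is a simple root of exactly one factor $\phi$. Thus $\operatorname{ord}_\zeta\Phi=\operatorname{ord}_\phi F$ and $\operatorname{ord}_\zeta\Psi=\operatorname{ord}_\phi F^*$. If $\zeta$ is a common zero, its total order is at most $\mu(f)$.

At $s=0$ the orders of $\Phi$ and $\Psi$ are $p_1^-$ and $p_1^+$. At $s=\infty$ they are $p_1^+$ and $p_1^-$. These two points are common zeros only if both margins are positive, and their total order is then $m_1$. So Lemma 3.1 applies with our value of $m$.

Taking $\tilde\Phi=s^{-l}G(s,w)$ and $\tilde\Psi=s^{l+n}G^*(s,w)$, we get
$$\operatorname{dist}\big(G(\cdot,w),\,\mathbb CF(\cdot,w)\big)\le C_w\,\epsilon(g)^{1/m}$$
for $g\in B_S$ in a neighborhood of $f$ that depends on $w$.

Define linear maps on $B_S$ by $L_iG=F\,\partial_iG-G\,\partial_iF$. The map $L_1$ acts on each slice $w=\text{const}$ separately, and it annihilates the multiples of $F(\cdot,w)$. Hence $\|(L_1G)(\cdot,w)\|\le C_w\epsilon(g)^{1/m}$.

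A polynomial that vanishes on all admissible slices is zero. Since $L_1(B_S)$ is finite dimensional, finitely many admissible slices control the norm on this space. The same reasoning applies in every coordinate, and we conclude that
$$\|L_iG\|\le C\epsilon(g)^{1/m},\qquad i=1,\dots,d,$$
for all $g\in B_S$ near $f$.

The common kernel of the $L_i$ is $\mathbb RF$, because $L_iG=F^2\partial_i(G/F)$. Writing $g=\lambda f+h$ with $h\perp f$, we obtain $\|h\|\le C\epsilon(g)^{1/m}$. The constant term of $GG^*-FF^*$ is
$$\|g\|^2-\|f\|^2=(\lambda^2-1)\|f\|^2+\|h\|^2.$$
As $\lambda$ is near $1$, this gives $|\lambda-1|\le C\epsilon(g)^{1/m}$. Thus $\|g-f\|\le C\epsilon(g)^{1/m}$, and (1.2) follows from (1.1).

It remains to bound $m$. Clearly $m_i\le N-1$. The Newton polytope of an irreducible $\phi$ has width at least one in some coordinate, while that of $FF^*$ has width at most $2N-2$ in every coordinate. Hence $\mu(f)\le2N-2$.

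*Part (b).* There is nothing to prove if $m=1$. If $m=m_i\ge2$, apply Proposition 2.2 with $v$ the $i$th unit vector, $q=p_i^+$ and $q'=p_i^-$. If $m=\mu(f)\ge2$, apply Proposition 2.3.

*Part (c).* Translation does not change $\mu$, and the margins of $f^{(v)}$ are $p_i^\pm=p\mp v_i$. Since $|v_i|<p$ for some $i$, we have $m=m_i=2p$. Part (a) gives the upper bound. Proposition 2.2, applied at $f^{(v)}$ in the $i$th direction, gives the lower bound. ∎

**Remark 3.1.** If the intensities $|\hat g_\xi|^2$ are used as data, then $\epsilon$ replaces $\delta$, and the proof shows that (b) holds for every nonzero image. For magnitudes, the hypothesis on $a_\xi$ cannot be dropped. The image $F=1+z_1$ has $\mu=2$. With $S=S_f$, however, the data include the moduli of the sum and difference of the two pixel values, and these give a Lipschitz estimate.

### 3.3. Generic and Smoothed Images

**Lemma 3.2.** *For any nonempty $\Sigma\subset S$, the product $FF^*$ is square-free for all $f\in B_\Sigma$ outside a proper algebraic subset.*

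*Proof.* We may assume that $|\Sigma|\ge2$. Choose $u\in\mathbb Z^d$ so that $j\mapsto u\cdot j$ is injective on $\Sigma$. Let it be smallest at $x$ and largest at $y$, and put $n=u\cdot(y-x)$. Write $s^u=(s^{u_1},\dots,s^{u_d})$.

The discriminant of $s^nF(s^u)F(s^{-u})$ is a polynomial in $f$. It is nonzero at $F=z^x+2z^y$, which gives $(1+2s^n)(2+s^n)$.

Suppose that $f_xf_y\ne0$ and that $\phi^2$ divides $FF^*$ for a non-unit $\phi$. The functional $u$ has a unique maximum and a unique minimum on the Newton polytope of $FF^*$, and hence on that of $\phi$. So $\phi(s^u)$ has a nonzero root, and the discriminant vanishes. ∎

**Example 3.1.** Pad a generic image by $p$ pixels. By Theorem 1.1, the contact has order one at the $2^d$ corner translates and order $2p$ at all the other translates. This holds even where the tangent space meets $B_S$ only in a line. For $p=4$, taking $t=10^{-2}$ in Proposition 2.2 changes the image by a term of order $t$, but changes each magnitude by a relative amount of at most $10^{-16}$.

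**Example 3.2.** It is shown in [3, §2.3] that convolution with an inversion symmetric kernel greatly enlarges the space of common tangent directions. Let $F=F_0W$, where $W=W^*$ is square-free and not a unit, and $F_0$ is coprime to $F_0^*W$. Then $\mu(f)=2$. With $p\ge1$ pixels of padding, the order of contact at $f$ is $2p$, just as it is without smoothing.

## 4. Convex Masks

For masks of general shape, the coordinate margins can greatly overestimate the room available to the image. We argue instead along analytic arcs. Dividing an arc by $F$ reduces the problem to one about polynomials $P$ with $PP^*$ close to $1$.

### 4.1. Polynomials of Nearly Constant Modulus

In this subsection polynomials belong to $\mathbb R[t][z_1^{\pm1},\dots,z_d^{\pm1}]$. Supports, constant terms and the involution $*$ refer to the variable $z$ only. The proof below compares leading monomials by means of a Jacobian. This device is familiar from work on the Jacobian conjecture [1].

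**Proposition 4.1.** *Let $\Gamma\subset\mathbb R^d$ be compact and convex. Let $D\ge1$ be an integer such that $(D+1)v\notin\Gamma$ for all nonzero $v\in\mathbb Z^d$. Suppose that*
$$P=1+t^kQ(z)+O(t^{k+1}),\qquad k\ge1,\quad Q\ne0,\quad\operatorname{supp}P-\operatorname{supp}P\subset\Gamma.$$
*Then $PP^*\not\equiv1\pmod{t^{Dk+1}}$.*

*Proof.* Assume that $PP^*\equiv1\pmod{t^{Dk+1}}$. Then $Q+Q^*=0$, so $Q$ has no constant term. Let $X$ and $E$ be obtained from $P$ and $PP^*$ by deleting their constant terms. Then $X$ has order exactly $k$ in $t$, and $E$ has order at least $Dk+1$.

*Step 1: a family of weights.* Fix $v\in\operatorname{supp}Q$. Since $(D+1)v\notin\Gamma$, there is a $u\in\mathbb R^d$ with $\max_{x\in\Gamma}u\cdot x<(D+1)\,u\cdot v$. This is an open condition, so we may take $u$ with rationally independent coordinates. As $0\in\Gamma$, we have $u\cdot v>0$. We scale $u$ so that
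$$u\cdot v=k,\qquad u\cdot x\le(D+1)k\quad\text{for }x\in\Gamma.\tag{4.1}$$

For $r\ge0$, give the monomial $t^iz^x$ the weight $i-r\,u\cdot x$. Let $\nu_r(Y)$ be the least weight of a monomial of $Y$, with $\nu_r(0)=\infty$. Then $\nu_r(YY')=\nu_r(Y)+\nu_r(Y')$. For $Y\neq0$, the function $r\mapsto\nu_r(Y)$ is concave and piecewise linear. For all but finitely many $r$, the least weight is attained by a single monomial $t^iz^x$, and the slope there is $-u\cdot x$.

Put $\alpha(r)=\nu_r(X)$ and $\beta(r)=\nu_r(E)$. The constant terms of $P$, $P^*$ and $PP^*$ are congruent to $1$ modulo $t$. Therefore
$$\nu_r(P)=\min(0,\alpha(r)),\qquad\nu_r(P^*)\le0,\qquad\nu_r(PP^*)=\min(0,\beta(r)).$$
Also $\alpha(0)=k$, and the monomial $t^kz^v$ shows that
$$\alpha(r)\le k(1-r).\tag{4.2}$$
So $\alpha$ has a first zero $r_1\in(0,1]$, and by concavity it is negative for $r>r_1$. For such $r$ we get $\nu_r(PP^*)<0$, that is, $\beta(r)<0$. Hence $E\ne0$ and $\beta(r_1)\le0$.

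*Step 2: two independent leading exponents.* The piecewise linear function $\gamma=\beta-D\alpha$ satisfies $\gamma(0)\ge1$ and $\gamma(r_1)\le0$. Consider the last point of $[0,r_1]$ at which $\gamma\ge1$. Just to its right we can fix $r\in(0,r_1)$ such that
$$\gamma(r)<1,\qquad\gamma'(r)<0,\tag{4.3}$$
and such that $X$ and $E$ each have a single monomial of least weight. Let $x$ and $y$ be the $z$-exponents of these two monomials.

Every monomial of $X$ is divisible by $t^k$, so (4.2) forces $u\cdot x\ge k>0$. The inequality $\gamma'(r)<0$ says that $u\cdot y>D\,u\cdot x$.

Suppose that $x$ and $y$ were parallel. Then $x=iv'$ and $y=jv'$ for a primitive lattice vector $v'$ and integers $i\ge1$ and $j>Di$. Since $0$ and $y$ lie in $\Gamma$, so would $(D+1)v'$, contrary to hypothesis. Thus $x$ and $y$ are linearly independent. After renumbering the coordinates, $x_1y_2-x_2y_1\ne0$.

*Step 3: the Jacobian.* Define
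$$\{Y,Y'\}=z_1z_2\,(\partial_1Y\,\partial_2Y'-\partial_2Y\,\partial_1Y').$$
Then $\{z^x,z^y\}=(x_1y_2-x_2y_1)z^{x+y}$, and so $\nu_r\{X,E\}=\alpha(r)+\beta(r)$. On the other hand, constant terms do not affect the bracket, and
$$\{X,E\}=\{P,PP^*\}=P\,\{P,P^*\}.$$

We draw two conclusions from this identity. First, $\nu_r(P)=0$ because $r<r_1$. By (4.2) and (4.3),
$$\nu_r\{P,P^*\}=(D+1)\alpha(r)+\gamma(r)<(D+1)k(1-r)+1.$$

Second, $\{X,E\}$ is divisible by $t^{k+Dk+1}$. Since $P\equiv1\pmod t$, so is $\{P,P^*\}$. The support of $\{P,P^*\}$ lies in $\Gamma$, and (4.1) gives
$$\nu_r\{P,P^*\}\ge(D+1)k+1-r(D+1)k=(D+1)k(1-r)+1.$$
These two inequalities are incompatible. ∎

### 4.2. The Estimate Near a Solution

Let $T_f=\{v\in\mathbb Z^d:S_f+v\subset S\}$ be the set of translations allowed by the mask, and let $\Pi_f$ be its convex hull. If $S$ is convex, then so is $T_f$.

We use the curve selection lemma [9, Lemma 3.1] in the following form. If $x_0$ lies in the closure of a set $Z$ defined by a strict polynomial inequality, then there is a real analytic arc that starts at $x_0$ and lies in $Z$ for small $t>0$.

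**Proposition 4.2.** *Let $S$ be a convex mask in any dimension, and let $\mu(f)=1$. Let $D\ge1$ be an integer such that $(D+1)v\notin\Pi_f-\Pi_f$ for all nonzero $v\in\mathbb Z^d$. Then (1.2) holds with $\ell=D$.*

*Proof.* By (1.1) it suffices to show that $\|g-f\|^D\le C\epsilon(g)$ near $f$. If this fails, then $(f,0)$ lies in the closure of
$$\{(g,\sigma)\in B_S\times\mathbb R:\ \epsilon(g)^2<\sigma\|g-f\|^{2D}\}.$$
Curve selection gives an analytic arc $G_t=\sum_jt^jG_j$ in $B_S$ with $G_0=F$. The difference $G_t-F$ vanishes to some finite order $k\ge1$, and $\epsilon(g_t)=o(t^{Dk})$. Hence $G_tG_t^*\equiv FF^*\pmod{t^{Dk+1}}$.

For $1\le j\le Dk$, the coefficient of $t^j$ gives
$$G_jF^*=-\sum_{i<j}G_iG_{j-i}^*.$$
Since $F$ and $F^*$ are coprime, induction shows that $G_j=FP_j$ for Laurent polynomials $P_j$, with $P_0=1$.

If $v\in\operatorname{supp}P_j$, then $S_f+v$ lies in the Newton polytope of $G_j$, and hence in the convex hull of $S$. As $S$ is convex, $v\in T_f$.

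Thus $P=\sum_{j\le Dk}t^jP_j$ is supported in $T_f$, and $P-1$ has order exactly $k$ in $t$. Cancelling $FF^*$ shows that $PP^*\equiv1\pmod{t^{Dk+1}}$. This contradicts Proposition 4.1 with $\Gamma=\Pi_f-\Pi_f$. ∎

### 4.3. Proof of Theorem 1.2

We need one elementary fact about polygons. See [2] for a systematic study of lattice segments of maximal length.

**Lemma 4.3.** *Let $\Pi$ be the convex hull of a finite subset of $\mathbb Z^2$. If $v\in\mathbb Z^2\setminus\{0\}$, $n\ge1$ and $nv\in\Pi-\Pi$, then $\Pi$ contains lattice points $x,x+v,\dots,x+nv$.*

*Proof.* Consider the lines parallel to $v$ that meet $\Pi$. Between consecutive lines through vertices, the length of the chord is an affine function of the position of the line. Some longest chord therefore passes through a vertex. This vertex is a lattice point, and being extreme it is an endpoint of the chord. The chord has length at least $n\|v\|$, so it contains the required points. ∎

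Now let $h\in\mathbb A_a\cap B_S$. Since $HH^*=FF^*$ is square-free, $\mu(h)=1$. Suppose that $(D+1)v\in\Pi_h-\Pi_h$ for some nonzero lattice vector $v$. By Lemma 4.3 and the convexity of $T_h$, the mask would then admit $D+2$ equally spaced translates of $h$. This contradicts the definition of $D$.

Proposition 4.2 therefore gives $\|g-h\|\le C\delta(g)^{1/D}$ near each of the finitely many solutions $h$. The set $\{g\in B_S:\delta(g)\le1\}$ is compact, and outside these neighborhoods $\delta$ has a positive lower bound on it. This proves the estimate.

If $D=1$, the curve $(1+t)f$ shows that the exponent is optimal. If $D\ge2$, take a progression $h,\dots,h^{(Dv)}$ of solutions. Apply Proposition 2.2 at $h^{(v)}$ with $q'=1$ and $q=D-1$. The resulting curve has $\delta(g_t)=O(|t|^D)$. Since the solution set is finite, the distance from $g_t$ to it is at least $c|t|$ for small $t$. ∎

Theorem 1.2 concerns the whole solution set. The next example shows that the order of contact at a single solution can exceed what the progressions through that solution would predict.

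**Example 4.1.** Let $F=1$. Let $S$ consist of the lattice points of the hexagon with vertices
$$(1,1),\ (2,-1),\ (1,-2),\ (-2,-2),\ (-3,1),\ (-1,2).$$
(Translate both into $\{0,\dots,N-1\}^2$.) No line through the origin contains more than four points of $S$, so Proposition 2.2 gives only curves of order at most three at $f$. Put
$$X=t^3z_1+t^4z_1z_2+\tfrac12t^5z_1^2z_2^{-1}.$$
Modulo $t^{10}$, the terms $t^9z_1^3$ in $X^2-X^3$ cancel, and
$$(1+X)^{-1}\equiv Y:=1-X+t^6z_1^2+2t^7z_1^2z_2+t^8(z_1^2z_2^2+z_1^3z_2^{-1}).$$
Let $G_t$ be $(1+X)Y^*$ with the terms divisible by $t^{10}$ removed. Multiplying out shows that $G_t$ is supported in $S$. Also $G_t=1+t^3(z_1-z_1^{-1})+O(t^4)$ and $G_tG_t^*=1+O(t^{10})$. Hence $\ell(f,S)\ge10/3$.

Here $D=4$, attained on lines that miss the origin. Theorem 1.2 gives $\ell(f,S)\le4$.

## 5. Non-Negativity and Alternating Projection

### 5.1. The Non-Negativity Constraint

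The computations in [3, §5.2] indicate that non-negativity is better auxiliary information than a loose mask. We show that it removes the contribution of the margins entirely. No mask is imposed in the following statement.

**Corollary 5.1.** *Let $f\ge0$ be nonzero. Suppose that the smallest rectangle containing $S_f$ is $R=\prod_i\{0,\dots,n_i\}$, with $3n_i<2N$ for all $i$. Then*
$$\|g-f\|\le C\,\delta(g)^{1/\mu(f)}\qquad\text{for all non-negative }g\in\mathbb R^J\text{ near }f.$$
*In particular, the estimate is Lipschitz for generic $f$. If $S_f$ is convex and no $a_\xi$ vanishes, the exponent is optimal.*

*Proof.* The periodic autocorrelation $g\star g$ has Fourier transform $|\hat g|^2$, so $\|g\star g-f\star f\|\le C\delta(g)$.

Let $j\in J\setminus R$, say with $j_i>n_i$. If $j_i<2N-n_i$, choose $l\in S_f$ with $l_i=0$. Otherwise choose $l\in S_f$ with $l_i=n_i$. In both cases $n_i<j_i-l_i<2N-n_i$, and hence $(f\star f)_{j-l}=0$. For non-negative $g$ near $f$, it follows that
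$$\tfrac12f_l\,g_j\le g_lg_j\le(g\star g)_{j-l}\le C\delta(g).$$

The restriction $g'$ of $g$ to $R$ thus satisfies $\|g-g'\|\le C\delta(g)$, and so $\delta(g')\le C\delta(g)$. All margins of $f$ in $R$ are zero. Theorem 1.1(a), applied to $g'$, gives the estimate.

If $S_f$ is convex, the curve of Proposition 2.3 is supported in $S_f$, and is therefore non-negative for small $t$. This proves optimality when $\mu(f)\ge2$. When $\mu(f)=1$, use $(1+t)f$. ∎

### 5.2. The Rate of Alternating Projection

Let $P_{\mathbb A_a}$ and $P_{B_S}$ be the closest point maps, and consider the iteration $g^{n+1}=P_{B_S}P_{\mathbb A_a}g^n$. Noll and Rondepierre [10] proved local convergence at a rate $O(n^{-\rho})$, with an unspecified $\rho>0$. The passage from a Łojasiewicz exponent to a rate is standard; see [11] for convex sets. Theorem 1.1 supplies the exponent.

We use the Bochnak–Łojasiewicz inequality [5]. It states that a real analytic function $e$ with $e(f)=0$ satisfies $|e(g)|\le C\|g-f\|\,\|\nabla e(g)\|$ near $f$.

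**Corollary 5.2.** *Suppose that no $a_\xi$ vanishes, that $f$ and $S$ are as in Theorem 1.1(b) or (c), and that $\ell=\ell(f,S)\ge2$. For every sufficiently small $\eta>0$ there are $c,C>0$ such that, for all $n\ge1$,*
$$c\,n^{-1/(2\ell-2)}\le\sup_{g^0\in B_S,\ \|g^0-f\|\le\eta}\|g^n-f\|\le C\,n^{-1/(2\ell-2)}.$$
*For a generic image padded by $p$ pixels, the rate is $n^{-1/(4p-2)}$.*

*Proof.* The function $e(g)=\operatorname{dist}(g,\mathbb A_a)^2$ on $B_S$ is analytic near $f$, and $\nabla e(g^n)=2(g^n-g^{n+1})$. Write $e_n=e(g^n)$. By Pythagoras' theorem,
$$e_{n+1}\le\|g^{n+1}-P_{\mathbb A_a}g^n\|^2=e_n-\|g^{n+1}-g^n\|^2.\tag{5.1}$$

Theorem 1.1 gives $\|g-f\|\le Ce(g)^{1/(2\ell)}$ on a ball about $f$. We have $e_n\le e_0\le\eta^2$, and by (5.1) each step has length at most $\eta$. Induction shows that, for small $\eta$, all iterates stay within $C\eta^{1/\ell}+\eta$ of $f$, and hence in this ball.

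The Bochnak–Łojasiewicz inequality now gives $\|g^{n+1}-g^n\|\ge c\,e_n^{1-1/(2\ell)}$. With $\theta=1-1/\ell$, (5.1) becomes $e_n-e_{n+1}\ge c\,e_n^{1+\theta}$. By the convexity of $x^{-\theta}$, we get $e_{n+1}^{-\theta}\ge e_n^{-\theta}+c\theta$ as long as $e_{n+1}>0$. Therefore $e_n\le Cn^{-1/\theta}$, which yields the upper bound.

For the lower bound, start at $g^0=g_t$, where $g_t$ is the curve of order $\ell$ from section 2. Then $\|g^0-f\|\ge ct$ and $e_0\le Ct^{2\ell}$. Summing (5.1) and using the Cauchy–Schwarz inequality, we obtain
$$\|g^n-g^0\|\le\sqrt{n\,e_0}\le C\sqrt n\,t^\ell.$$
Take $t=\sigma n^{-1/(2\ell-2)}$, so that the right side equals $C\sigma^{\ell-1}t$. For a small fixed $\sigma$, the starting point lies within $\eta$ of $f$, and $\|g^n-f\|\ge ct/2$. ∎

## 6. Conclusions

The loss of accuracy at a non-transversal intersection can be computed. For rectangular masks it is set by the margins and by the multiplicities of the factors common to $F$ and $F^*$. For generic images in convex planar masks, it is set by the longest progression of translates that the mask admits. With $p$ pixels of padding, a generic image retains, asymptotically and in the worst case, only the fraction $1/(2p)$ of the digits in the data. Non-negativity removes this loss.

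Several questions remain open. For convex masks with $d\ge3$, Propositions 2.2 and 4.2 bound the exponent from both sides, but Lemma 4.3 is planar and the two bounds can differ. Example 4.1 suggests that the order of contact at an individual solution in a general mask has no equally simple formula. Finally, we have not estimated the constants or the sizes of the neighborhoods. These will reflect the small angles and the nearly ambiguous images described in [3].
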